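\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\rme{\mathrm{e}}
\def\rmd{\mathrm{d}}
\def\rmi{\mathrm{i}}
\def\tn{\tilde{n}}
\def\one{\mathbf{1}}
\def\CV{\mathrm{CVLL}_c}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp Moment and Continuity Conditions for the Expectation of the Local-to-Zero Cross-Validated Log Likelihood Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local-to-zero cross-validated log likelihood scores a kernel spectral estimate on the first $n^c$ Fourier frequencies. For Parzen's window with truncation point $\tau n^{1/5}$ and $4/5<c<1$, Hsieh and Hurvich (2026) showed that the expectation of one Taylor term of the centred and rescaled criterion tends to a mean squared error curve $c_0(\tau)$. We treat the whole criterion, for linear processes with iid innovations and a smooth positive spectral density. If the innovations have finite variance and a H\"older continuous distribution function, its expectation tends to $c_0(\tau)$ if and only if $\P(|\epsilon_1|>x)=o(x^{-18/5})$, while expected differences between two bandwidths need no further tail condition. No weaker concave modulus of continuity suffices, even for bounded innovations. Taking expectations term by term requires exactly six moments. For finite moving averages with symmetric continuous innovations having a power tail of index less than two, the criterion converges in law to a random curve with a Poisson--Dirichlet coefficient.
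\end{abstract}

Hsieh and Hurvich (2026) asked whether the expectation of the local-to-zero cross-validated log likelihood, $\CV$, behaves like a mean squared error. They answered the question for the quadratic term of a Taylor expansion, assuming four moments. We determine how far their result extends to the criterion itself. The answer depends on the tails of the innovations, where the exact exponent is $18/5$, and on their concentration, where the exact requirement on a modulus of continuity is a H\"older bound. Under their assumptions alone, the expectation of the criterion can be infinite, and so can that of one of the Taylor terms they set aside.

Our model is the linear process
\begin{equation}\label{eq:model}
X_t=\mu+\sum_{i\ge0}\beta_i\epsilon_{t-i},\qquad \sum_{i\ge0}|\beta_i|<\infty,\qquad
f(\omega)=\frac1{2\pi}\Big|\sum_{i\ge0}\beta_i\rme^{-\rmi i\omega}\Big|^2>0\quad\text{for all }\omega,
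\end{equation}
with iid innovations. We use two conditions.
\begin{itemize}
\item[(A)] $\E\epsilon_1=0$, $\E\epsilon_1^2=1$, and the autocovariances of $\{X_t\}$ satisfy $\sum_r r^2|\gamma_r|<\infty$.
\item[(H)] The concentration function $\mathcal Q(\delta)=\sup_x\P(|\epsilon_1-x|\le\delta)$ is $O(\delta^\zeta)$ as $\delta\to0$, for some $\zeta>0$.
\end{itemize}
Condition (H) says that the distribution function is H\"older continuous. Every bounded density satisfies it.

Write $\omega_j=2\pi j/n$, $f_j=f(\omega_j)$ and $I_j=(2\pi n)^{-1}|\sum_{t=1}^nX_t\rme^{-\rmi t\omega_j}|^2$. Frequency indices are read modulo $n$. Parzen's lag window $k(x)$ equals $1-6x^2+6|x|^3$ for $|x|\le\frac12$, equals $2(1-|x|)^3$ for $\frac12<|x|\le1$, and vanishes elsewhere. Its spectral window is $K(x)=\frac3{8\pi}\{\sin(x/4)/(x/4)\}^4$. The truncation point is $m=\tau n^{1/5}$, with $\tau$ in a fixed interval $[u,v]\subset(0,\infty)$. The weights
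\begin{equation}\label{eq:W}
W_\ell=\frac1n\sum_rk(r/m)\rme^{\rmi r\omega_\ell}=\frac{2\pi m}n\sum_{i\in\mathbb Z}K\big(m(\omega_\ell+2\pi i)\big)
\end{equation}
are nonnegative and sum to one over a period, and $W_\ell\le W_0\sim3m/(4n)$. With $\tn=\lfloor n^c\rfloor$, the leave-one-out estimate and the criterion are
\begin{equation}
\hat f_j^j=\sum_{\ell\not\equiv0,\pm j}W_{j-\ell}I_\ell,\qquad
\tilde L(\tau)=\tn\,\CV(\tau)=\sum_{j=1}^{\tn}\Big(\log\hat f_j^j+\frac{I_j}{\hat f_j^j}\Big).
\end{equation}

The version that sums over all frequencies in $(0,\pi)$ is due to Beltr\~ao and Bloomfield (1987), and Robinson (1991) found the limit in probability of its minimizer. Xu and Hurvich (2026) localized frequency domain cross-validation in order to estimate HAC standard errors. To state the result of Hsieh and Hurvich (2026), let $\tilde L$ be $\tilde L(\tau)$ with $f_j$ in place of $\hat f_j^j$, and put $Y_j=I_j/f_j$ and $Z_j=\hat f_j^j/f_j$. Then
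\begin{equation}
\tilde L(\tau)-\tilde L=\sum_{j=1}^{\tn}\Delta_j,\qquad \Delta_j=\log Z_j+\frac{Y_j}{Z_j}-Y_j .
\end{equation}
Expanding about $Z_j=1$ gives $n^{4/5-c}[\tilde L(\tau)-\tilde L]=-\mathcal T_1+\mathcal T_2+\mathcal T_3+\text{remainder}$, where
\[
(\mathcal T_1,\mathcal T_2,\mathcal T_3)=n^{4/5-c}\sum_{j=1}^{\tn}\Big((Y_j-1)(Z_j-1),\ (Y_j-1)(Z_j-1)^2,\ \tfrac12(Z_j-1)^2\Big).
\]
Assuming (A), $\E\epsilon_1^4<\infty$, $\sum i^{1/2}|\beta_i|<\infty$ and $4/5<c<1$, their theorem states that $\E\mathcal T_3\to c_0(\tau)$, where
\begin{equation}
c_0(\tau)=\tfrac12\kappa\tau+18\theta^2\tau^{-4},\qquad \kappa=\int k^2(x)\,\rmd x,\qquad \theta=f''(0)/f(0).
\end{equation}
They conjectured that $\E\mathcal T_1$ and $\E\mathcal T_2$ are negligible under suitable conditions, and they discussed the remainder only in probability.

The remainder involves the reciprocal of a spectral estimate, so a bound in probability does not control its mean. The closest work that we know on such means is that of Velasco (2000) and Fa\"y (2010), who treat nonlinear functions of finitely many periodogram ordinates by Edgeworth expansions, under higher moment conditions. Conditions like (H) were used by Findley and Wei (2002) and Ing and Wei (2003) to bound moments of inverse sample covariance matrices. We know of no earlier expansion of the expected criterion, local or global, for non-Gaussian series.

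Our expansion is made about the sample second moment of the innovations rather than about $1$. Let
\begin{equation}
S=\frac1n\sum_{t=1}^n\epsilon_t^2,\qquad
M_j=\frac1n\sum_rk^2(r/m)(1+\cos2r\omega_j)+\frac{36}{m^4}\Big(\frac{f''(\omega_j)}{f_j}\Big)^2 .
\end{equation}
Here $M_j$ is the usual approximation to the relative mean squared error at $\omega_j$.

\begin{theorem}\label{th:main}
Assume (A) and (H). For large $n$, the variables $\Delta_j$ and $\log S$ are integrable, and uniformly in $1\le j<n/2$ and $\tau\in[u,v]$,
\begin{equation}\label{eq:main}
\E\Delta_j=\E\log S+\tfrac12M_j+o(n^{-4/5}).
\end{equation}
If also $4/5<c<1$, then the following hold for all $\tau,\tau'\in[u,v]$.
\begin{itemize}
\item[(i)] $n^{4/5}\,\E[\CV(\tau)-\CV(\tau')]\to c_0(\tau)-c_0(\tau')$.
\item[(ii)] $n^{4/5-c}\,\E[\tilde L(\tau)-\tilde L]\to c_0(\tau)$ if and only if $x^{18/5}\P(|\epsilon_1|>x)\to0$ as $x\to\infty$.
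\item[(iii)] If $x^{18/5}\P(|\epsilon_1|>x)\to A\in(0,\infty]$, the limit in (ii) is instead $c_0(\tau)-\pi A/\sin(\pi/5)$.
\end{itemize}
\end{theorem}

Since Eq.~\eqref{eq:main} holds at each frequency, it also covers the global criterion. The next theorem settles the conjecture on the individual terms, and does not need (H).

\begin{theorem}\label{th:terms}
Assume (A) and $4/5<c<1$.
\begin{itemize}
\item[(i)] If $\E\epsilon_1^4<\infty$, then $\E\mathcal T_1\to0$ and $\E\mathcal T_3\to c_0(\tau)$. Otherwise neither term is integrable for large $n$.
\item[(ii)] If $\E\epsilon_1^6<\infty$, then $\E\mathcal T_2\to0$. Otherwise $\mathcal T_2$ is not integrable for large $n$, and $\E\mathcal T_2=+\infty$ if $\E\epsilon_1^4<\infty$.
\end{itemize}
\end{theorem}

For standardized Student innovations with four degrees of freedom, none of the three terms is integrable, yet the expected criterion tends to $c_0(\tau)$. With five degrees of freedom the fourth moment is finite, but $\E\mathcal T_2=+\infty$. The next example fails in the opposite way: all three terms behave as conjectured, and the remainder has infinite mean.

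\begin{theorem}\label{th:holder}
Let $\psi$ be continuous, increasing and concave on $[0,1]$, with $\psi(0)=0$, and suppose that $\psi(\delta)$ is not $O(\delta^\zeta)$ for any $\zeta>0$. There is a bounded, symmetric, absolutely continuous innovation law, with variance one and $\mathcal Q\le C\psi$ on $[0,1]$, that has the following property. For every finite moving average \eqref{eq:model}, every $0<c<1$ and every $\tau$,
\[
\E[\tilde L(\tau)-\tilde L]=+\infty\quad\text{for all large }n.
\]
\end{theorem}

The discrepancy in Theorem~\ref{th:main}(iii) does not depend on $\tau$. Our last result shows that infinite variance changes the dependence on $\tau$ as well. In that case $f$ is still defined by Eq.~\eqref{eq:model}. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. For $0<\alpha<2$, put
\begin{equation}\label{eq:PD}
p_i^*=\frac{\Gamma_i^{-2/\alpha}}{\sum_l\Gamma_l^{-2/\alpha}},\qquad \Xi=1-\sum_i(p_i^*)^2 .
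\end{equation}
The sequence $(p_i^*)$ has the Poisson--Dirichlet$(\alpha/2,0)$ law (Pitman and Yor, 1997), and $\Xi$ is a nondegenerate variable in $(0,1)$.

\begin{theorem}\label{th:stable}
Let \eqref{eq:model} be a finite moving average. Suppose that $\epsilon_1$ is symmetric and has no atoms, and that $\P(|\epsilon_1|>x)\sim Ax^{-\alpha}$ with $0<A<\infty$ and $0<\alpha<2$. Let $4/5<c<1$. There are random variables $L_n$, not depending on $\tau$, such that
\begin{equation}\label{eq:stable}
n^{4/5}[\CV(\tau)-L_n]\ \Rightarrow\ \tfrac34\,\Xi\,\tau+18\theta^2\tau^{-4}\qquad\text{in }C[u,v].
\end{equation}
If $\theta\ne0$, any minimizer of $\CV$ over $[u,v]$ converges in law to the point of $[u,v]$ nearest to $(96\theta^2/\Xi)^{1/5}$.
\end{theorem}

Theorem~\ref{th:stable} concerns the law of the criterion and makes no claim about its expectation. The randomness has the same origin as in Knight (1991), who found a random limit for the empirical distribution of the Fourier coefficients of infinite variance data.

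We prove the theorems first and the supporting lemmas afterwards. Take $\mu=0$, which changes nothing, and put $h=n^{-4/5}$, so that $m/n$ and $m^{-4}$ are both of order $h$. Constants $C$ do not depend on $n$, $j$ or $\tau$, and $n$ is always large. A \emph{form} is a sum $Q=\sum_{t\ne s}a_{ts}\epsilon_t\epsilon_s$ with real symmetric coefficients and no diagonal. Under (A), $\E Q^2=2\sum a_{ts}^2$. For centred iid variables and $p\ge2$, two applications of Burkholder's inequality give
\begin{equation}\label{eq:burk}
\|Q\|_p\le C_p\|\epsilon_1\|_p^2\Big(\sum a_{ts}^2\Big)^{1/2}.
\end{equation}
Set $w_{j\ell}=W_{j-\ell}f_\ell/f_j$ for $\ell\not\equiv0,\pm j$ and $w_{j\ell}=0$ otherwise, so that $Z_j=\sum_\ell w_{j\ell}Y_\ell$. Define
\[
J_j=\frac1{\sqrt n}\sum_{t=1}^n\epsilon_t\rme^{-\rmi t\omega_j},\qquad U_j=|J_j|^2-S,\qquad V_j=\sum_\ell w_{j\ell}U_\ell,\qquad b_j=\sum_\ell w_{j\ell}-1 .
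\]
Both $U_j$ and $V_j$ are forms. Under (A), Lemma~\ref{lem:dec} provides further forms $R_j,R_j'$ and a variable $D\ge0$ such that
\begin{equation}\label{eq:dec}
Y_j=|J_j+\rho_j|^2=S+U_j+R_j+D_j,\qquad Z_j=(1+b_j)S+V_j+R_j'+D_j',
\end{equation}
where $|\rho_j|^2+|D_j|+|D_j'|\le CD$ and
\begin{equation}\label{eq:sizes}
\E U_j^2\le C,\qquad b_j^2+\E V_j^2\le Ch,\qquad \E D+\E R_j^2\le C/n,\qquad \E R_j'^2\le Ch/n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
It suffices to prove Eq.~\eqref{eq:main} along arbitrary sequences $j=j_n$ and $\tau=\tau_n$. We drop the subscript $j$, except in $D_j$ and $D_j'$. Put
\[
T=V+R'+D_j',\qquad y=\frac YS,\qquad \delta=\frac ZS-1=b+\frac TS,\qquad F=\log(1+\delta)+\frac y{1+\delta}.
\]
Then $\Delta=\log S+F-Y$ and $\E Y=1+O(1/n)$. So we must show that $\E F=1+M/2+o(h)$.

Let $\mathcal E=\{S<1/2\}\cup\{Z<z_0\}$ be the event of Lemma~\ref{lem:ball}, let $\Omega=\mathcal E^c\cap\{D\le1\}$, and let $H=1+|J|^2/(1+S)$. Since $H\le1+n$, Lemmas~\ref{lem:tilt} and~\ref{lem:ball} give
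\begin{equation}\label{eq:bad}
\E[H^2\one_{\Omega^c}]\le\E[H^2D]+(1+n)^2\P(\mathcal E)\le C/n .
\end{equation}
We may assume that $|b|\le1/4$. Since $T=Z-(1+b)S$,
\begin{equation}\label{eq:small}
Z<S/2\quad\text{implies}\quad S\le4|T| .
\end{equation}
On $\mathcal E^c$ we therefore have $S/Z+Z/S\le C(1+|T|)$. There we also have $Y\le6HS+CD$, and hence $|F|\le CH(1+|V+R'|+D)$. Apply the Cauchy--Schwarz inequality with Eq.~\eqref{eq:bad} on $\Omega^c\cap\mathcal E^c$, and Lemma~\ref{lem:ball} on $\mathcal E$. This gives
\begin{equation}\label{eq:step1}
\E[|F|\one_{\Omega^c}]=O(\sqrt{h/n})=o(h).
\end{equation}

On $\Omega$ we have $1+y\le CH$. We use the identity
\[
F=\{1+(y-1)(1-\delta)\}+\Lambda,\qquad \Lambda=\log(1+\delta)-\delta+\frac{y\delta^2}{1+\delta}.
\]
The term in braces is $F_1+F_2$, where
\[
F_1=1+(1-b)\frac{U+R}S-\frac{UV}{S^2},\qquad
F_2=(1-b)\frac{D_j}S-\frac{(R+D_j)V}{S^2}-\frac{(y-1)(R'+D_j')}S .
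\]
On $\Omega$, $|F_2|\le C(|R|+\sqrt D)|V|+CH(|R'|+D)$. This has mean $O(\sqrt{h/n})$ by Eq.~\eqref{eq:sizes} and Lemma~\ref{lem:tilt}. On $\{S\ge1/2\}$, $|F_1|\le CH(1+|R|+|V|)$. By Eq.~\eqref{eq:bad}, replacing $\one_\Omega$ by $\one_{\{S\ge1/2\}}$ therefore changes $\E[F_1\one_\Omega]$ by $O(\sqrt{h/n})$. Lemma~\ref{lem:exch} gives $\E[F_1\one_{\{S\ge1/2\}}]=1+O(1/n)$. Thus
\begin{equation}\label{eq:step2}
\E[(F-\Lambda)\one_\Omega]=1+o(h).
\end{equation}

Next, $\delta/(1+\delta)\le\log(1+\delta)\le\delta$ implies that $|\Lambda|\le(1+y)\delta^2/(1+\delta)$. We bound the last ratio on $\Omega$. If $Z\ge S/2$, then $\delta^2/(1+\delta)\le C(b^2+T^2)$. If $Z<S/2$, then Eq.~\eqref{eq:small} gives $\delta^2/(1+\delta)\le S/Z\le2S^2/z_0\le CT^2$. In both cases,
\[
|\Lambda|\one_\Omega\le CH(b^2+V^2)+CH(R'^2+D).
\]
The second term has mean $O(1/n)$ by Lemma~\ref{lem:tilt}. The same lemma shows that, for every event $G$,
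\[
\E[H(b^2+V^2)\one_G]\le C\sqrt h\,\big(\E[(b^2+V^2)\one_G]\big)^{1/2}.
\]
By Lemma~\ref{lem:limit}, $V^2/h$ is uniformly integrable, and hence so is $\Lambda\one_\Omega/h$. Since $S\to1$ in probability,
\[
\Lambda\one_\Omega=(U+\tfrac12)(b+V)^2+o_p(h).
\]
Along the subsequences of Lemma~\ref{lem:limit}, we conclude that $\E[\Lambda\one_\Omega]/h$ tends to
\[
\E[(U^*+\tfrac12)(b^*+V^*)^2]=\tfrac12\E(b^*+V^*)^2=\tfrac12\lim M/h .
\]
Together with Eqs.~\eqref{eq:step1} and~\eqref{eq:step2}, this proves Eq.~\eqref{eq:main}.

We average over $j$ as in Hsieh and Hurvich (2026). For $0<|r|\le m$ we have $|\sum_{j\le\tn}\cos2r\omega_j|\le n/|r|$. The cosine terms therefore contribute $O(\tn^{-1}\log n)=o(h)$ to $\tn^{-1}\sum_{j\le\tn}M_j$. A Riemann sum and the continuity of $f''$ now give $n^{4/5-c}\sum_{j\le\tn}M_j\to2c_0(\tau)$, which proves (i).

By Lemma~\ref{lem:log}, $-\E\log S=\nu_n(1+o(1))+O(1/n)$. Writing $A(x)=x^{18/5}\P(|\epsilon_1|>x)$, we have
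\[
n^{4/5}\nu_n=n^{9/5}\int_0^\infty\frac z{1+z}\,\P(\epsilon_1^2>nz)\,\rmd z=\int_0^\infty\frac{z^{-4/5}}{1+z}\,A(\sqrt{nz})\,\rmd z .
\]
If $A(x)\to A\in[0,\infty]$, this tends to $\pi A/\sin(\pi/5)$, by dominated convergence or Fatou's lemma. That proves (iii) and the sufficiency in (ii). Restricting the first integral to $[0,1]$ gives $n^{4/5}\nu_n\ge A(\sqrt n)/4$. Since tail probabilities are monotone, the necessity in (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:terms}]
Drop the subscript $j$ as before, and write $Y-1=U+e$ and $Z-1=b+V+e'$, where
\[
e=S-1+R+D_j,\qquad e'=(1+b)(S-1)+R'+D_j' .
\]
If $\E|\epsilon_1|^{2p}<\infty$ with $p\in\{2,3\}$, then $\|S-1\|_p=O(n^{-1/2})$ and $\|D\|_p=O(1/n)$. With Eq.~\eqref{eq:burk}, this gives $\|e\|_p+\|e'\|_p=O(n^{-1/2})=o(\sqrt h)$.

Take $p=2$. Then $\E(Z-1)^2=M+o(h)$ by Lemma~\ref{lem:dec}, which recovers $\E\mathcal T_3\to c_0(\tau)$. A form is orthogonal to constants and to every $\epsilon_s^2$, so $\E[Ue']=\E[UR']=O(\sqrt{h/n})$. Also $\E[UV]=O(1/n)$ by Lemma~\ref{lem:exch}, and $\E[e(Z-1)]=O(\sqrt{h/n})$. Hence $\E[(Y-1)(Z-1)]=o(h)$ uniformly in $j$, and $\E\mathcal T_1\to0$.

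Take $p=3$. H\"older's inequality gives $\E[(Y-1)(Z-1)^2]=\E[U(b+V)^2]+o(h)$. By Eq.~\eqref{eq:burk} with exponent $6$, the variables $U(b+V)^2/h$ are bounded in $L^2$. Their limits in law have mean zero by Lemma~\ref{lem:limit}. Hence $\E\mathcal T_2\to0$.

For the converses, condition on all innovations except $\epsilon_1$. By Lemma~\ref{lem:dec}, each $Y_\ell$ is a quadratic in $\epsilon_1$ with leading coefficient $n^{-1}|\rme^{-\rmi\omega_\ell}+\rho_{1\ell}|^2$, which is positive for large $n$. So $\mathcal T_1,\mathcal T_2,\mathcal T_3$ are polynomials in $\epsilon_1$ of degrees $4,6,4$, with positive leading coefficients. The positive part of each has infinite mean when the corresponding moment is infinite. Finally, $\mathcal T_2\ge-2\mathcal T_3$, so four moments make the negative part of $\mathcal T_2$ integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:holder}]
We build a law under which the sample is too often close to a pure sinusoid. Standardizing the innovations does not change $\Delta_j$, and by concavity it preserves the bound $\mathcal Q\le C\psi$. So we ignore the variance and take $\psi(1)=1$.

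For $i\ge1$, choose $0<\delta_i\le\rme^{-i^2}$ with $\psi(\delta_i)\ge\delta_i^{1/i}$, and put $\pi_i=2^{-i}\delta_i^{1/i}$. Let $\delta_0=1$ and $\pi_0=1-\sum_{i\ge1}\pi_i$. Define
\[
\epsilon_t=\xi_t+\delta_{N_t}\upsilon_t ,
\]
where the three iid sequences are independent. Here $\P(N_t=i)=\pi_i$, and $\upsilon_t$ is uniform on $[-1,1]$. The variable $\xi_t$ is symmetric on the countable set $\{\cos2\pi x:x\in\mathbb Q\}$ and gives positive mass to each of its points. Then $\epsilon_t$ is bounded, symmetric and absolutely continuous. Since $\pi_i\le2^{-i}\psi(\delta_i)$ and $\psi$ is concave,
\[
\mathcal Q(\delta)\le\sum_{i\ge0}\pi_i\min(1,\delta/\delta_i)\le2\psi(\delta).
\]

We first check that the expectation is well defined. As in the last proof, $Y_\ell\ge C_n^{-1}|\epsilon_1-x|^2$, where $x$ is a function of the other innovations and $C_n$ denotes a constant depending on $n$. Moreover,
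\[
\sup_x\E\log^-|\epsilon_1-x|\le\sum_{i\ge0}\pi_i\{1+\log(1/\delta_i)\}\le1+\sum_{i\ge1}i2^{-i}<\infty .
\]
Thus $Z_j>0$ almost surely, and the inequality $\Delta_j\ge1+\log Y_j-Y_j$ shows that $\Delta_j$ has an integrable negative part.

Let $q$ be the order of the moving average, and fix $n$. Consider the event that $N_t=i$ and $\xi_t=\cos t\omega_1$ for all $1-q\le t\le n$. Its probability is at least $C_n^{-1}\pi_i^{n+q}$. On this event, $X_1,\dots,X_n$ lie within $C\delta_i$ of a fixed nonzero sinusoid of frequency $\omega_1$. The periodogram of that sinusoid vanishes except at $\pm\omega_1$, and $\hat f_1^1$ omits both of these frequencies. For large $i$ we therefore have $Y_1\ge C_n^{-1}$ and $Z_1\le C_n\delta_i^2$, so that
\[
\E\Delta_1^+\ge C_n^{-1}\pi_i^{n+q}\delta_i^{-2}\ge C_n^{-1}2^{-i(n+q)}\rme^{i^2}.
\]
Letting $i\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
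Let $q$ be the order. Divide all innovations by $(n^{-1}\sum_{t=1-q}^n\epsilon_t^2)^{1/2}$, and keep the same notation. This adds to $\CV$ a term that does not depend on $\tau$. The shares $p_t=\epsilon_t^2/n$, $1-q\le t\le n$, are exchangeable and sum to one. Given $p=(p_t)$, the signs of the $\epsilon_t$ are independent and symmetric.

By LePage, Woodroofe and Zinn (1981), the ranked shares converge in law, coordinatewise, to $(p_i^*)$. Let $\varrho_L$ be the mass outside the $L$ largest shares. Since $\sum p_i^*=1$, we have $\varrho_L\to0$ in probability as $n\to\infty$ and then $L\to\infty$. It also follows that $1-\sum p_t^2\Rightarrow\Xi$.

We have $\E\epsilon_t^2\le1$, and the products $\epsilon_t\epsilon_s$, $t<s$, are orthogonal with second moments at most $2$. So Eqs.~\eqref{eq:dec}, \eqref{eq:sizes} and~\eqref{eq:parseval} remain valid, as does the formula for $b_j$ in Lemma~\ref{lem:dec}. Add $1-S=\sum_{t\le0}p_t$ to $D$. Then $D$ is a function of $p$, with $D\le C$ and $\E D\le C/n$, and
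\[
Y_j-1=U_j+R_j+O(D),\qquad T_j:=Z_j-1-b_j=V_j+R_j'+O(D).
\]
Khintchine's inequality gives $\E[Y_j^2+U_j^2\mid p]\le C$. Applying Eq.~\eqref{eq:burk} to the signs then gives $\E[(1+Y_j)Q^2\mid p]\le C\,\E[Q^2\mid p]$ for every form $Q$.

The main point is that the large innovations lie far apart. Let $\Theta=\sum p_tp_s$, summed over $t\ne s$ in $\{1,\dots,n\}$ at distance at most $2vn^{1/5}$ modulo $n$. Given the ranked shares, their positions form a uniform random permutation. With probability $1-O(L^2h)$, no pair among the $L$ largest enters $\Theta$. The other pairs contribute at most $Ch\varrho_L$ in conditional mean. Thus $\Theta=o_p(h)$, and we may choose $\eta_n\to0$ such that $\Omega=\{\Theta\le\eta_nh\}$ has probability tending to one.

Put $P_j=\sum_\ell W_{j-\ell}f_\ell U_\ell$, summed over a full period. Then
\begin{equation}\label{eq:VP}
V_j=P_j/f_j-W_0U_j-W_{2j}U_j-W_j(f_0/f_j)U_0 .
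\end{equation}
As a function of $\omega_\ell$, $W_{j-\ell}f_\ell$ is a trigonometric polynomial of degree at most $m+q$. So the coefficients of the form $P_j$ are $O(1/n)$ and vanish beyond distance $m+q$ modulo $n$. Therefore $\E[P_j^2\mid p]\le C\Theta$.

Let a bar denote the average over $1\le j\le\tn$. We claim that, uniformly in $j\le\tn$ and $\tau$,
\begin{gather}
\E[\one_\Omega(1+Y_j)T_j^2]=o(h),\qquad \E\big[\one_\Omega\max_{j\le\tn}|T_j|\big]=o(1),\label{eq:ab}\\
\E\Big[\one_\Omega\big|\overline{(Y-1)(b+T)}+W_0\overline{U^2}\big|\Big]=o(h).\label{eq:cross}
\end{gather}
The first expectation is at most $C(\eta_nh+1/n)$. For the second, Eq.~\eqref{eq:burk} gives $\E[\one_\Omega\sum_jP_j^4]\le Cnh^2\to0$. The other forms in $T_j$ have mean square $O(h^2)$, so their maximum is also negligible, and $\E D\to0$.

In Eq.~\eqref{eq:cross}, the terms containing $R$, $R'$ or $D$ contribute $O(\sqrt{h/n})$. By Eq.~\eqref{eq:parseval}, $\|\overline{Ub}\|_2\le C\sqrt{h/\tn}=o(h)$. The term $-W_0U_j$ of Eq.~\eqref{eq:VP} cancels $W_0\overline{U^2}$. The last two terms of that equation contribute $O(1/\tn)=o(h)$, because $\sum W_\ell=1$.

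It remains to bound $\overline{UP/f}$. Choose a smooth, even, compactly supported function $\chi$ equal to $1$ on $[-v,v]$, and put $\Phi_\ell=n^{-1}\sum_r\chi(r/n^{1/5})\rme^{\rmi r\omega_\ell}$. Poisson summation gives $|\Phi_\ell|\le Ch(1+h|\ell|)^{-2}$ for $|\ell|\le n/2$. Since $P_j$ is a trigonometric polynomial in $\omega_j$ of degree at most $m$, we have $P_j=\sum_\ell\Phi_{j-\ell}P_\ell$. Hence
\[
\overline{UP/f}=\frac1{\tn}\sum_\ell P_\ell\sum_{j\le\tn}\Phi_{j-\ell}U_j/f_j .
\]
By Eq.~\eqref{eq:parseval}, the inner sum has $L^2$ norm at most $C\sqrt h\,(1+h\,\mathrm{dist}(\ell,[1,\tn]))^{-3/2}$, with distance taken modulo $n$. The Cauchy--Schwarz inequality now gives
\[
\E\big[\one_\Omega|\overline{UP/f}|\big]\le C\sqrt{\eta_nh}\,\sqrt h\,(\tn+1/h)/\tn=o(h),
\]
which proves the claim.

These bounds used only four properties of the weights: degree at most $m$, $\max|W_\ell|\le Ch$, $\sum|W_\ell|\le C$ and $\max|b_j|\le C\sqrt h$. The derivatives $\partial_\tau W_\ell$ and $\partial_\tau b_j$ have the same properties. This follows from Eqs.~\eqref{eq:W} and~\eqref{eq:bias}, since $|K(x)+xK'(x)|\le C(1+|x|)^{-3}$ and $|xk'(x)|\le12x^2$. Both $T_j$ and the expression in Eq.~\eqref{eq:cross} are linear in $(W,b)$, so their derivatives in $\tau$ obey the same bounds. By the inequality $\sup|g|\le|g(u)|+\int_u^v|g'|$, we may therefore take suprema over $\tau$ inside the expectations in Eqs.~\eqref{eq:ab} and~\eqref{eq:cross}.

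Now $\overline Y\to1$ in probability, and $b_j=6\theta m^{-2}+o(\sqrt h)$ uniformly for $j\le\tn$. Taylor's formula gives, uniformly in $\tau$,
\begin{align}
\overline\Delta&=-\overline{(Y-1)(b+T)}+\overline{(Y-\tfrac12)(b+T)^2}+o_p(1)\,\overline{(1+Y)(b+T)^2}\notag\\
&=h\big\{\tfrac34\tau\,\overline{U^2}+18\theta^2\tau^{-4}+o_p(1)\big\}.\label{eq:last}
\end{align}

To evaluate $\overline{U^2}$, let $J_j^L=\sum_{i\le L}x_i\rme^{-\rmi t_i\omega_j}$ be the contribution of the $L$ largest shares $x_i^2$. Their positions $t_i$ are within $o(1)$, in total variation, of independent uniform points of $\{1,\dots,n\}$. Expand $|J_j^L|^4$ for such points. Unless $\{i_1,i_2\}=\{i_3,i_4\}$ as multisets, some position has coefficient $\pm1$ or $\pm2$ in $t_{i_1}+t_{i_2}-t_{i_3}-t_{i_4}$. The corresponding exponentials are then orthonormal over $j\le\tn$, and their average has mean square $1/\tn$. Thus
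\[
\overline{|J^L|^4}=2\Big(\sum_{i\le L}x_i^2\Big)^2-\sum_{i\le L}x_i^4+o_p(1).
\]
Also $\E[|J_j-J_j^L|^4\mid p]\le3\varrho_L^2$. Letting $n\to\infty$ and then $L\to\infty$ gives $\overline{|J|^4}=2-\sum p_t^2+o_p(1)$. Therefore
\[
\overline{U^2}=\overline{|J|^4}-2S\overline U-S^2=1-\sum p_t^2+o_p(1)\ \Rightarrow\ \Xi .
\]
With Eq.~\eqref{eq:last}, this proves Eq.~\eqref{eq:stable}. If $\theta\ne0$, the limit curve is strictly convex, and its derivative vanishes where $\tau^5=96\theta^2/\Xi$. The last assertion follows by continuous mapping.
\end{proof}

The first lemma is a version of Bartlett's approximation; compare Giraitis and Koul (2013). We keep the diagonal terms separate, so that two moments suffice.

\begin{lemma}\label{lem:dec}
Assume (A). There are numbers $d_s\ge0$, $s\le n$, with $\sum d_s\le C$ and $d_1\to0$, such that Eqs.~\eqref{eq:dec} and~\eqref{eq:sizes} hold with
\[
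\rho_j=n^{-1/2}\sum_{s\le n}\rho_{sj}\epsilon_s,\qquad |\rho_{sj}|\le d_s,\qquad D=n^{-1}\sum_{s\le n}d_s\epsilon_s^2 .
\]
Here $D_j$ and $D_j'$ are linear combinations of the $\epsilon_s^2$. For real $x_0,\dots,x_{n-1}$,
\begin{equation}\label{eq:parseval}
\E\Big(\sum x_\ell U_\ell\Big)^2+n\,\E\Big(\sum x_\ell R_\ell\Big)^2\le C\sum x_\ell^2 .
\end{equation}
Uniformly in $1\le j<n/2$ and $\tau$, we have $b_j=6m^{-2}f''(\omega_j)/f_j+o(\sqrt h)$ and $b_j^2+\E V_j^2=M_j+o(h)$.
\end{lemma}

\begin{proof}
We first show that $\sum i|\beta_i|<\infty$. The function $\beta(z)=\sum\beta_iz^i$ is continuous on the closed unit disc and has no zero on the circle. So it is a finite Blaschke product times $\rme^g$, where $g$ is analytic inside the disc and continuous on its closure, and $\mathrm{Re}\,g=\frac12\log(2\pi f)$ on the circle. By the Wiener--L\'evy theorem, $\log f$ lies in the Banach algebra of Fourier series with $\sum(1+|r|)|a_r|<\infty$. Hence so do $g$, $\rme^g$ and $\beta$.

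The coefficient of $\epsilon_s$ in $\sum_{t=1}^nX_t\rme^{-\rmi t\omega}$ is $\rme^{-\rmi s\omega}\sum_{i=\max(0,1-s)}^{n-s}\beta_i\rme^{-\rmi i\omega}$. Dividing by $\beta(\rme^{-\rmi\omega})$ gives $Y_j=|J_j+\rho_j|^2$, with $d_s=C\sum_{i>n-s}|\beta_i|$ for $s\ge1$ and $d_s=C\sum_{i\ge1-s}|\beta_i|$ for $s\le0$. Let $R_j$ and $D_j$ be the off-diagonal and diagonal parts of $2\,\mathrm{Re}(J_j\bar\rho_j)+|\rho_j|^2$. Put $R_j'=\sum_\ell w_{j\ell}R_\ell$ and $D_j'=\sum_\ell w_{j\ell}D_\ell$. The bounds by $CD$ follow from $\sum d_s\le C$ and the Cauchy--Schwarz inequality.

By Parseval's formula in $t$, the coefficients of $\epsilon_t\epsilon_s$ in $\sum x_\ell|J_\ell|^2$ have sum of squared moduli $\sum x_\ell^2$. For $\sum x_\ell J_\ell\bar\rho_\ell$, this sum is at most $n^{-1}\sum d_s^2\sum x_\ell^2$. The coefficients in $\sum x_\ell|\rho_\ell|^2$ are at most $d_td_s(\sum x_\ell^2/n)^{1/2}$ in modulus. This proves Eq.~\eqref{eq:parseval}. Since $\sum_\ell w_{j\ell}^2\le Ch$, the moment bounds in Eq.~\eqref{eq:sizes} follow.

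Summing over a full period and removing the three omitted frequencies gives
\begin{equation}\label{eq:bias}
f_j(1+b_j)=\frac1{2\pi}\sum_rk(r/m)\rme^{\rmi r\omega_j}\sum_{i\in\mathbb Z}\gamma_{r+in}-(W_0+W_{2j})f_j-W_jf_0 .
\end{equation}
The terms with $i\ne0$ total $O(n^{-2})$, and the subtracted terms are $O(h)$. Also $m^2\{k(r/m)-1\}$ tends to $-6r^2$ and is at most $6r^2$ in modulus. Dominated convergence gives the formula for $b_j$.

Let $V_j^0=\sum_\ell W_{j-\ell}U_\ell$, summed over a full period. Since $f$ is Lipschitz, Eq.~\eqref{eq:parseval} gives
\[
\E(V_j-V_j^0)^2\le Ch^2+C\sum_\ell W_\ell^2(1-\cos\omega_\ell)\le Ch^2+\frac Cn\sum_r\Big\{k\Big(\frac{r+1}m\Big)-k\Big(\frac rm\Big)\Big\}^2=o(h).
\]
The coefficients of $V_j^0$ are $n^{-1}k(r/m)\cos r\omega_j$, where $r\equiv t-s$ and $0<|r|\le n/2$. Hence $\E(V_j^0)^2=n^{-1}\sum_{r\ne0}k^2(r/m)(1+\cos2r\omega_j)$, which gives the last assertion.
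\end{proof}

The next lemma takes the place of the missing higher moments.

\begin{lemma}\label{lem:tilt}
Assume (A), and let $H=1+|J_j|^2/(1+S)$. For every $s$ and every form $Q$,
\[
\E H^2\le C,\qquad \E[H^2\epsilon_s^2]\le C,\qquad \E[H^2Q^2]\le C\,\E Q^2 .
\]
\end{lemma}

\begin{proof}
Let $N$ count the $t\in\{1,\dots,n\}$ with $|\epsilon_t|>\sqrt n$, and let $J'$ be $J_j$ with these terms removed. Then $|J_j-J'|^2\le NS$, so $H\le1+2|J'|^2+2N$. Hence $H^2\le C\sum_\xi\rme^\xi$, where $\xi$ runs over $\pm\mathrm{Re}\,J'$, $\pm\mathrm{Im}\,J'$ and $N$.

Each $\xi$ equals $\sum_{t=1}^n\phi_t(\epsilon_t)$, where $|\phi_t(x)|\le\min(1,|x|/\sqrt n)$ and $|\E\phi_t(\epsilon_t)|\le1/n$. So $\E\rme^{\phi_t(\epsilon_t)}=1+O(1/n)$ and $\E\rme^\xi\le C$. Under the probability measure proportional to $\rme^\xi\,\rmd\P$, the innovations are still independent, with second moments at most $C$. Their means $\mu_t$ vanish for $t\le0$. For $1\le t\le n$,
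\[
|\mu_t|\le C\,\big|\E[\epsilon_t(\rme^{\phi_t(\epsilon_t)}-1)]\big|\le C/\sqrt n ,
\]
so $\sum\mu_t^2\le C$. Centre the innovations under this measure. By the Cauchy--Schwarz inequality, the quadratic, linear and constant parts of $Q$ each have second moment at most $C\sum a_{ts}^2$.
\end{proof}

\begin{lemma}\label{lem:exch}
Assume (A). For $1\le j<n/2$ and every measurable $\phi$ with $|\phi|\le1$,
\[
|\E[(U_j+R_j)\phi(S)]|+|\E[U_jV_j\phi(S)]|\le C/n .
\]
\end{lemma}

\begin{proof}
By exchangeability, we may replace $\epsilon_1\epsilon_2$ in $\E[\epsilon_1\epsilon_2\phi(S)]$ by its average over all pairs. That average has $L^2$ norm $\binom n2^{-1/2}$. Averaging in the same way over pairs from $\{2,\dots,n\}$, and over quadruples, we find that
\[
\E[\epsilon_1\epsilon_2\phi(S)],\qquad \E[\epsilon_1^2\epsilon_2\epsilon_3\phi(S)],\qquad \E[\epsilon_1\epsilon_2\epsilon_3\epsilon_4\phi(S)]
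\]
are all $O(1/n)$. The coefficients of $U_j$ sum to $-1$. Those of $R_j$ with both indices in $\{1,\dots,n\}$ have absolute sum at most $C$, and the other terms of $R_j$ contribute zero. This bounds the first expectation.

Let $\ell\not\equiv0,\pm j$, and let $a_{ts}$ and $a'_{ts}$ be the coefficients of $U_j$ and $U_\ell$. Thus $a_{ts}=n^{-1}\cos\{(t-s)\omega_j\}$ for $t\ne s$. Both arrays have row sums $-1/n$, and $\sum a_{ts}a'_{ts}=-1/n$. It follows that in $U_jU_\ell$, the monomials of types $\epsilon_1^2\epsilon_2^2$, $\epsilon_1^2\epsilon_2\epsilon_3$ and $\epsilon_1\epsilon_2\epsilon_3\epsilon_4$ have total coefficients $-2/n$, $8/n$ and $1-6/n$. Hence $|\E[U_jU_\ell\phi(S)]|\le C/n$. Summing against $w_{j\ell}$ completes the proof.
\end{proof}

The following lemma uses Lindeberg's replacement method for multilinear forms, as in Rotar' (1979).

\begin{lemma}\label{lem:limit}
Assume (A), and take sequences $1\le j=j_n<n/2$ and $\tau_n\in[u,v]$. Then $V_j^2/h$ is uniformly integrable. Every subsequence has a further subsequence along which $(U_j,V_j/\sqrt h,b_j/\sqrt h)\Rightarrow(U^*,V^*,b^*)$, where $U^*$ and $V^*$ are independent and centred, and $M_j/h\to\E(b^*+V^*)^2$.
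\end{lemma}

\begin{proof}
Split each innovation into a bounded centred part and a centred part with $L^2$ norm at most $\eta$. Using only the bounded parts changes a form of variance at most $C$ by $O(\eta)$ in $L^2$. The resulting form is bounded in $L^4$ by Eq.~\eqref{eq:burk}. So the squares of such forms are uniformly integrable, and the same argument applies to linear combinations of the innovations. In view of Lemma~\ref{lem:dec}, only the independence remains to be proved.

For fixed $\lambda$ and $\lambda'$, the form $Q=\lambda U_j+\lambda'V_j/\sqrt h$ has a circulant coefficient matrix, so $\sum_sa_{ts}^2\le C/n$ for each $t$. Replace the $\epsilon_t$ one at a time by independent standard normal variables $g_t$. At step $t$ the form is $Q_t+\epsilon_tB_t$, where $(Q_t,B_t)$ is independent of $(\epsilon_t,g_t)$, and the variables $nB_t^2$ are uniformly integrable. This step changes $\E\rme^{\rmi Q}$ by at most
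\[
\E\min(|\epsilon_tB_t|^2,|\epsilon_tB_t|^3)+\E\min(|g_tB_t|^2,|g_tB_t|^3)=o(1/n),
\]
uniformly in $t$. So we may take the innovations to be Gaussian. Then $J_j$ is independent of $\{J_\ell:\ell\not\equiv\pm j\}$. Replacing $S$ by $1$ changes $U_j$ and $V_j$ by $O_p(n^{-1/2})=o_p(\sqrt h)$ and makes them independent.
\end{proof}

\begin{lemma}\label{lem:ball}
Assume (A) and (H). There is $z_0>0$ such that $\mathcal E=\{S<1/2\}\cup\{Z_j<z_0\}$ satisfies, for every $p$ and uniformly in $j$ and $\tau$,
\[
\E\big[(1+|\log S|+|\log Z_j|+Y_j/Z_j)\one_{\mathcal E}\big]=O(n^{-p}).
\]
\end{lemma}

\begin{proof}
We use the following case of Theorem 1.5 of Rudelson and Vershynin (2015). Let $\xi$ have iid real coordinates with concentration function $\mathcal Q$, and let $B$ be a nonzero real matrix. Then, for an absolute constant $C$ and every $\delta>0$,
\[
\sup_y\P\big(|B\xi-y|\le\delta\|B\|_{\mathrm{HS}}\big)\le\{C\mathcal Q(\delta)\}^{r(B)/2},\qquad r(B)=\big\lfloor\|B\|_{\mathrm{HS}}^2/\|B\|^2\big\rfloor .
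\]
Fix $s\le n$, and condition on $\epsilon_s$ and on all $\epsilon_t$ with $t\le0$. Let $\xi$ collect the remaining innovations. Separating real and imaginary parts, we can write $Z_j=|B\xi-y|^2$, where
\[
|Bx|^2=\frac1n\sum_\ell w_{j\ell}\Big|\sum_{1\le t\le n,\ t\ne s}(\rme^{-\rmi t\omega_\ell}+\rho_{t\ell})x_t\Big|^2 .
\]
Parseval's formula and $\sum d_t\le C$ give $\|B\|^2\le C\max_\ell w_{j\ell}\le Ch$ and $\|B\|_{\mathrm{HS}}^2\to1$. By (H), there are $z_0\in(0,1)$ and $\eta>0$ such that
\[
\P(Z_j\le z\mid\epsilon_s)\le z^{\eta/h}\qquad\text{for }0<z\le z_0 .
\]
By Chernoff's bound, $\P(S<1/2\mid\epsilon_s)$ is exponentially small in $n$. Thus $\E[(1+1/Z_j)\one_{\mathcal E}\mid\epsilon_s]=O(n^{-p})$ for every $p$, uniformly in $s$ and $\epsilon_s$.

Now $Y_j+Z_j\le C(nS+D)$, which is a combination of the $\epsilon_s^2$ with total weight $O(n)$. Since $|\log Z_j|\le Z_j+1/Z_j$, this handles every term except $|\log S|$. For that term, $S\ge\epsilon_1^2/n$, $\E S=1$ and (H) give $\E\log^2S\le C\log^2n$, and we apply the Cauchy--Schwarz inequality.
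\end{proof}

\begin{lemma}\label{lem:log}
Assume (A) and (H), and let $\nu_n=n\,\E[\epsilon_1^2/n-\log(1+\epsilon_1^2/n)]$. Then $\nu_n\to0$ and $-\E\log S=\nu_n+O(\nu_n^2+1/n)$.
\end{lemma}

\begin{proof}
Dominated convergence gives $\nu_n\to0$. Put
\[
\varphi(x)=\E\rme^{-x\epsilon_1^2},\qquad g(x)=x+\log\varphi(x),\qquad g_0(x)=\varphi(x)-1+x .
\]
Then $g\ge0$, and $g(x)=g_0(x)+O(x^2)=o(x)$ as $x\to0$. Choose $x_0>0$ with $g(x)\le x/2$ on $[0,x_0]$. Frullani's integral gives
\[
-\E\log S=\int_0^\infty\rme^{-\lambda}\big(\rme^{ng(\lambda/n)}-1\big)\frac{\rmd\lambda}\lambda,\qquad
\nu_n=\int_0^\infty\rme^{-\lambda}\,ng_0(\lambda/n)\frac{\rmd\lambda}\lambda .
\]
By (H), $\varphi(x)\le Cx^{-\zeta/2}$. The range $\lambda>nx_0$ contributes at most $\varphi(x_0)^{n-1}\int_{x_0}^\infty\varphi(x)\,\rmd x/x$ to the first integral, and at most $\rme^{-nx_0}$ to the second. Both bounds are exponentially small.

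For $z\ge0$, the functions $\rme^{-z}-1+z$ and $z-\log(1+z)$ are both comparable to $\min(z,z^2)$. Hence $ng_0(\lambda/n)\le C(\lambda+\lambda^2)\nu_n$. For $\lambda\le nx_0$, it follows that
\[
\big|\rme^{ng(\lambda/n)}-1-ng_0(\lambda/n)\big|\le C\lambda^2/n+C(\lambda+\lambda^2)^2(\nu_n+1/n)^2\rme^{\lambda/2}.
\]
Integrating against $\rme^{-\lambda}\,\rmd\lambda/\lambda$ completes the proof.
\end{proof}

\end{document}
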